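# ExactDR: Stabilized Doubly Robust Estimation without Finite-Sample Bias on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The stabilized doubly robust (SDR) estimator of Li, Zheng and Wu averages observed prediction errors with convex weights that balance the imputed errors. It tolerates small propensities, but it is only asymptotically unbiased. We construct an estimator of the same form that balances a whole $d$-dimensional space of imputations. With accurate propensities, however small, it has the least worst-case bias of all stabilized estimators. On $N$ user-item pairs, its bias on the event where stabilization is feasible is exactly zero once every propensity is at least $C\tau_j\log N$, where $\tau_j$ are the Lewis weights of the imputation space. This order is optimal, and for fixed $d\ge2$ the optimal constant is $2+o(1)$. We also prove a product bound on the bias with no remainder, and variance and tail bounds whose leading terms are those of an oracle doubly robust estimator.

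## 1 Introduction

Ratings in a recommender system are missing not at random, so the average loss over observed ratings misrepresents the loss over all user-item pairs. Doubly robust (DR) estimators are exactly unbiased if either the propensities or the imputed errors are accurate (Wang et al., 2019). However, one small propensity can push a DR estimate far outside the range of the errors.

Li, Zheng and Wu (2023) address this with SDR, a self-normalized average whose weights satisfy a balancing constraint. Their main theorem gives double robustness only as the sample size tends to infinity. Their bias formula has an $O(1/N)$ remainder whose dependence on the propensities is unspecified. This leaves open whether a stabilized estimator can be exactly doubly robust, and how small the propensities may then be.

We answer both questions with the exact SDR (ESDR) estimator. Theorem 1 proves finite-sample double robustness down to a sharp propensity threshold. Theorem 2 shows that ESDR has the least possible bias below that threshold as well. Theorems 3–6 give nonasymptotic bias, variance, tail and generalization bounds.

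## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal D$ be the set of $N\ge2$ user-item pairs, indexed by $j$. The indicators $o_j\sim\mathrm{Bernoulli}(p_j)$ are independent, with $p_j\in(0,1]$. The fixed prediction errors $e_j$ are seen on $\mathcal O=\{j:o_j=1\}$. Write $w(f)=\sum_jw_jf_j$ and $\mu_j=1/N$. The target is $\mathcal L_{ideal}=\mu(e)$.

Working propensities $\hat p_j\in(0,1]$ are given, independently of $\mathcal O$, with $\hat p_j<1$ whenever $p_j<1$. Fix a $d$-dimensional space $V\subset\mathbb R^{\mathcal D}$ of imputed errors that contains the constants. The *stabilized weights* are

$$W(\mathcal O)=\{w\ge0:\ w_j=0\text{ for }j\notin\mathcal O,\quad w(v)=\mu(v)\text{ for all }v\in V\}.$$

They sum to one. For $V=\operatorname{span}(1,\hat e)$, the elements of $W(\mathcal O)$ that are positive on $\mathcal O$ are exactly the normalized inverse propensities satisfying the SDR constraint.

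Let $F=\{W(\mathcal O)\ne\emptyset\}$. Outside $F$ the constraint has no solution and SDR is undefined, so **bias and variance are taken conditionally on $F$**. We bound $\mathbb P(F^c)$ separately. An estimator is *stabilized* if, on $F$, its value lies in $\{w(e):w\in W(\mathcal O)\}$. It may be randomized or nonlinear in $e$.

The $\ell_1$ *Lewis weights* of $V$ are the unique positive numbers satisfying

$$\tau_j^2=\sup_{0\ne v\in V}\frac{\mu_j^2v_j^2}{\sum_k\mu_k^2v_k^2/\tau_k}.\tag{1}$$

They exist and sum to $d$ (Lewis, 1978; Cohen and Peng, 2015). By Lemma 2 below,

$$\tau_j\le\Lambda/N,\qquad\text{where }\Lambda=\max_j\sup_{0\neq v\in V}v_j^2/\mu(v^2).$$

In the SDR case, $\Lambda$ is one plus the largest squared standardized imputed error.

### 2.2 Related Work

**Debiased learning in recommendation.** Schnabel et al. (2016) use inverse propensity weights, and Wang et al. (2019) add imputation. SDR (Li et al., 2023) is the closest work, and we take the form of our estimator from it.

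**Stabilized causal effect estimation.** Projecting base weights onto balance constraints is calibration (Deville and Särndal, 1992). Zubizarreta (2015) studies nonnegative quadratic versions. Tan (2010) and Zhao and Percival (2017) give sample-bounded, asymptotically doubly robust estimators, and Han and Wang (2013) allow several working models.

Exact unbiasedness is available from difference estimators (Aronow and Lopatto, 2026) and from cross-fitting (An et al., 2026). These estimators can leave the range of the data. The oracle equivalence proved by An et al. also assumes inclusion probabilities bounded away from zero.

**Positive random quadrature.** Migliorati and Nobile (2022) obtain positive least-squares weights from a number of nodes quadratic in $d$, up to a logarithm. Their rule is biased in general. Bělík et al. (2026) and Neumayer et al. (2026) also study positive rules on random nodes. Lewis-weight sampling goes back to Talagrand (1990), and we do not claim feasibility alone as new. Describing attainable mean weights by duality follows the theory of reduced forms in auctions (Border, 1991; Cai et al., 2012).

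To our knowledge, earlier results do not combine convex weights, exact balance and exact unbiasedness under given unequal propensities, or identify the threshold for doing so.

## 3 Exact Stabilized Doubly Robust Estimator

### 3.1 Motivation

**Unbiasedness in finite samples.** Stabilizing the true inverse propensities can create a bias of order $d/N$ even when all $p_j\ge1/2$ (Appendix B). This exceeds the sampling error $N^{-1/2}$ when $d\gg\sqrt N$.

**Weights that depend on the sample.** The stabilization constraint involves $\mathcal O$, so its solution is random. The bias, variance and tail calculations for SDR treat the constrained propensities as fixed. We account for this dependence.

**Concentration on sparse data.** If $p_j=\hat p_j=n/N$ and $n\gg\sqrt N$, the SDR tail bound has order $\sqrt N/n$. We obtain order $n^{-1/2}$.

### 3.2 Exact Stabilized Doubly Robust Estimator

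**Step 1 (Choose the imputations).** Fix $V$ and any scales $s_j>0$. For base weights $b\in\mathbb R^{\mathcal D}$, define on $F$

$$w_b(\mathcal O)=\arg\min_{w\in W(\mathcal O)}\sum_{j\in\mathcal O}(w_j-b_j)^2/s_j^2.$$

**Step 2 (Correct the base weights).** Choose $b$ to minimize $\|\mathbb E_{\hat p}[w_b\mid F]-\mu\|_1$, where the indicators are drawn with probabilities $\hat p$. The minimum is attained by Lemma 1. This step uses no ratings.

**Step 3 (ESDR estimator).** Set $\mathcal E=w_b(\mathcal O)(e)$.

**Theorem 1 (Exact Double Robustness).** *The following hold for every choice of scales.*

*(a) For all $p$ and $\hat p$, on $F$,*
$$|\mathcal E-\mathcal L_{ideal}|\le\min_{v\in V}\Big\{\max_j(e_j-v_j)-\min_j(e_j-v_j)\Big\}.$$
*In particular, $\mathcal E=\mathcal L_{ideal}$ if some imputation in $V$ is accurate.*

*(b) There are absolute constants $C_0,c>0$ such that, if $\hat p=p$ and $p_j\ge m\tau_j$ for all $j$ with $m\ge C_0\log N$, then $\mathbb P(F^c)\le e^{-cm}$ and*
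$$\mathbb E[\mathcal E\mid F]=\mathcal L_{ideal}\quad\text{for every }e\in\mathbb R^{\mathcal D}.\tag{2}$$

*(c) Fix $d$ and $\epsilon>0$, and let $N\ge N_0(d,\epsilon)$. If $\hat p=p$ and $p_j\ge(2+\epsilon)\tau_j\log N$ for all $j$, then (2) holds and $\mathbb P(F^c)\le1/N$.*

*(d) Fix $\epsilon\in(0,1)$. For $N\ge N_0(\epsilon)$ and every $2\le d\le N/(6\log N)$, there are $V$, $e$ and propensities $p_j\ge(2-\epsilon)\tau_j\log N$ for which $\mathbb P(F)=1$ and every stabilized estimator is biased.*

For SDR with bounded standardized imputed errors, exactness therefore allows propensities as small as order $(\log N)/N$.

The intuition is as follows. Observing pair $j$ disturbs the balance, and the projection responds by shrinking that pair's own weight. Step 2 offsets this shrinkage in advance.

The constant 2 arises because a half-space through the target mean can have Lewis mass close to $1/2$. Its rarely observed pairs are then all missed with probability about $e^{-m/2}$. On that event, one frequently observed pair may have to carry a large weight, although its mean weight must be $1/N$.

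### 3.3 Theoretical Analysis of Stableness

The next theorem imposes no lower bound on the propensities. All proofs are in Appendix A.

**Theorem 2 (Least Bias).** *Let $\hat p=p$. Among all stabilized estimators, ESDR minimizes the largest absolute bias over $e\in[0,1]^{\mathcal D}$. The minimum is*

$$\beta=\max_{e\in[0,1]^{\mathcal D}}\Big\{\mu(e)-\mathbb E\Big[\max_{w\in W(\mathcal O)}w(e)\,\Big|\,F\Big]\Big\}\ \ge\ \sum_j\Big(\frac1N-\frac{p_j}{\mathbb P(F)}\Big)_+.$$

*For a sufficiently large absolute constant $C_1$, let $\pi$ be the fraction of pairs with $p_j<C_1\Lambda(\log N)/N$. If $\pi\le1/(4\Lambda)$, then $\beta\le2\sqrt\Lambda\,\pi+N^{-10}$.*

For the remaining results put $a_j=\mu_j/p_j$. Rescaling $s$ does not change ESDR, so normalize $\max_ja_j/s_j=1$. Define the leverage parameter

$$\kappa=\max_j\sup_{0\ne v\in V}\frac{s_j^4v_j^2/a_j^2}{\sum_kp_ks_k^2v_k^2}.\tag{3}$$

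Fix $\Gamma\ge1$. Constants now depend only on $\Gamma$. For a sufficiently small $c_0>0$, assume

$$\Gamma^{-1}\le\hat p_j/p_j\le\Gamma\ \text{ for all }j,\qquad \kappa\log N\le c_0.\tag{4}$$

Let $v^*\in V$ minimize $\sum_jp_js_j^2(e_j-v_j)^2$, and put $r=e-v^*$. Set

$$\rho^2=\sum_jp_js_j^2r_j^2,\qquad \sigma^2=\sum_jp_j(1-p_j)a_j^2r_j^2,\qquad B=\max_js_j|r_j|,$$

$$\Delta^2=\sum_j(\hat p_j-p_j)^2/p_j,\qquad \omega=\max_j|\hat p_j/p_j-1|.$$

Here $\sigma^2\le\rho^2$ is the variance of the oracle DR estimator that knows $p$ and $v^*$.

**Theorem 3 (Bias of ESDR).** *Under (4),*
$$\big|\mathbb E[\mathcal E\mid F]-\mathcal L_{ideal}\big|\le C\Delta\rho.$$

Suppose $p_j\asymp n/N$ and the scales are constant. Then $\Delta\rho$ is comparable to the product of the root mean squares of $\hat p/p-1$ and $r$. Also $\kappa\asymp\Lambda/n$, so when $\Lambda\asymp d$, condition (4) allows $d$ of order $n/\log N$.

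**Theorem 4 (Variance of ESDR).** *Under (4),*
$$\mathbb E[(\mathcal E-\mathcal L_{ideal})^2\mid F]^{1/2}\le\sigma+C(\sqrt\kappa+\omega+\Delta)\rho.$$
*If $\hat p=p$, then $|\operatorname{Var}(\mathcal E\mid F)^{1/2}-\sigma|\le C\sqrt\kappa\,\rho$.*

If $\hat p=p\le1/2$ and $s_j\propto a_j\sqrt{1-p_j}$, then $\rho^2\le2\sigma^2$ and $\sigma^2$ is the smallest DR variance over $V$. The leading variance term stated for SDR is the DR variance at the particular imputation $\hat e+\mu(e-\hat e)$, so it is at least $\sigma^2$.

**Theorem 5 (Tail Bound of ESDR).** *Assume (4). Let $\eta\in(0,1)$ satisfy $x:=\log(9/\eta)\le c/\kappa$, and put $\ell=x+\log N$. With probability at least $1-\eta$, the event $F$ occurs and*

$$|\mathcal E-\mathcal L_{ideal}|\le\sigma\sqrt{2x}+C\big(\rho\sqrt{\kappa\ell x}+B\ell\big)+C(\Delta+\omega\sqrt x)(\rho+B\sqrt x).\tag{5}$$

The last term vanishes for accurate propensities. The resulting generalization bound is Theorem 6 in Appendix A.6.

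## 4 Learning with Exact Stabilization

When the minimum in Step 2 is zero, its solutions are the minimizers of the convex function

$$b\mapsto\mathbb E_{\hat p}\Big[\max_{w\in W(\mathcal O)}\sum_j\frac{b_jw_j-w_j^2/2}{s_j^2}\,\Big|\,F\Big]-\sum_j\frac{b_j\mu_j}{s_j^2}.$$

Indeed, its gradient has coordinates $(\mathbb E_{\hat p}[w_{b,j}\mid F]-\mu_j)/s_j^2$. A stochastic gradient requires one simulated feasible sample and one quadratic program.

After fitting $b$, one computes the weights on the real sample and minimizes the weighted prediction loss. The weights balance every element of $V$, including imputations fitted on the same data, so they need no updating during training. Because they are nonnegative, a convex loss stays convex. Our theorems concern the exact solution of Step 2, and we make no claim that it can be computed exactly in polynomial time.

## 5 Conclusion

Correcting the base weights makes stabilization exactly doubly robust down to a sharp propensity threshold, and gives the least possible bias below it. Under (4), the correction also yields a pure product bias and oracle leading terms. The optimal threshold constant for growing $d$ remains open. This work is theoretical and reports no experiments.

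# Appendix

We write a basis of $V$ as vectors $\varphi_j\in\mathbb R^d$, so that $V=\{(\varphi_j^\top\zeta)_j:\zeta\in\mathbb R^d\}$, and put $t=\sum_j\mu_j\varphi_j$. A *rule* selects an element of $W(\mathcal O)$ for every feasible sample. Let $K$ be the set of means $\mathbb E[w\mid F]$ of rules. It is compact and convex, and randomization does not enlarge it because each $W(\mathcal O)$ is convex.

We use two inequalities from Tropp (2012, Theorems 1.1 and 1.6).

- **Matrix Chernoff.** Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$. Let $m_-$ and $m_+$ be the extreme eigenvalues of $\mathbb EG$. The spectrum of $G$ lies in $[m_-/2,2m_+]$ except with probability at most $2de^{-m_-/(8L)}$.
- **Bernstein.** Let $Y_j\in\mathbb R^d$ be independent and centered, with $\|Y_j\|\le L$ and $\sum_j\mathbb E\|Y_j\|^2\le S$. Then $\|\sum_jY_j\|\le\sqrt{2Sx}+Lx$ except with probability at most $(d+1)e^{-x}$.

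## A Proof of Theorems

### A.1 Proof of Theorem 1

Lemmas 1–5 and part (b) are proved for any probability vector $\mu$ with $\min_j\mu_j\ge1/N$. We use this generality in A.2.

**Lemma 1.** *For every $s$ and every $\nu\in K$, some $b$ satisfies $\mathbb E[w_b\mid F]=\nu$. All such $b$ give the same rule almost surely.*

*Proof.* Minimize $\mathbb E[\sum_jw_j^2/s_j^2\mid F]$ over rules with mean $\nu$. On samples of positive probability, this is a feasible, strictly convex quadratic program with linear constraints. It therefore has a unique solution and Lagrange multipliers.

Write the multipliers of the mean constraints as $2b_j/s_j^2$. The Lagrangian separates over samples, and its minimizer on $W(\mathcal O)$ is $w_b(\mathcal O)$. Conversely, any $w_b$ with mean $\nu$ is a feasible minimizer of a Lagrangian, so it is the solution. ∎

**Lemma 2.** *If $\bar\tau>0$ satisfies $\mu_j^2v_j^2/\bar\tau_j^2\le\sum_k\mu_k^2v_k^2/\bar\tau_k$ for all $j$ and $v\in V$, then $\tau\le\bar\tau$.*

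*Proof.* Let $h=\max_j\tau_j/\bar\tau_j$. Equation (1) gives $\tau_j^2\le h\bar\tau_j^2$ for all $j$. Hence $h^2\le h$. ∎

**Setting for Lemmas 3–7.** Assume (4), and let $q$ lie on the segment from $p$ to $\hat p$. In these lemmas, the indicators are drawn with probabilities $q$.

Taking $v=1$ in (3) gives $s_j^2/a_j\le\sqrt{\kappa S_0}$, where $S_0=\sum_k\mu_ks_k^2/a_k$. Averaging over $j$ gives $S_0\le\kappa$. Hence $1/N\le a_j\le s_j\le\kappa$.

Choose the basis so that $z_j=s_j\varphi_j$ satisfies $\sum_jp_jz_jz_j^\top=I$. Put

$$\alpha_j=\frac{\mu_j}{q_js_j},\qquad \Sigma=\sum_jq_jz_jz_j^\top,\qquad G=\sum_jo_jz_jz_j^\top,\qquad \|f\|_*=\max_j\frac{|f_j|}{\alpha_j}.$$

Then

$$\frac cN\le q_j,s_j,\alpha_j\le C,\qquad \|z_j\|\le\sqrt\kappa\min(1,\Gamma\alpha_j),\qquad \Gamma^{-1}I\preceq\Sigma\preceq\Gamma I,\qquad t=\sum_jq_j\alpha_jz_j.$$

Call a quantity *negligible* if its size is at most $N^Ce^{-c/\kappa}$. After decreasing $c_0$, which we do finitely many times, this is at most $e^{-c/(2\kappa)}$. Define

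$$A_0=\{(2\Gamma)^{-1}I\preceq G\preceq2\Gamma I\},\qquad A=\{(4\Gamma)^{-1}I\preceq G\preceq4\Gamma I\}.$$

By matrix Chernoff, $\mathbb P(A_0^c)$ is negligible. Let $o^k$ be the *neighbor* of $o$ obtained by flipping $o_k$. Every neighbor of a point of $A_0$ lies in $A$. Write

$$\partial_kf=f|_{o_k=1}-f|_{o_k=0},\qquad Q(f)=\sum_k(o_k+q_k)\big(f(o)-f(o^k)\big)_+^2.$$

The next lemma is a truncated version of Herbst's argument.

**Lemma 3.** *If $S>0$, $x\ge1$ and $\mathbb E(Q(f)-S)_+\le Se^{-3x}$, then $\mathbb P(f-\mathbb Ef\ge\sqrt{18Sx})\le e^{-x}$.*

*Proof.* The Efron–Stein and symmetrized modified log-Sobolev inequalities (Boucheron et al., 2013, Chapters 3 and 6) give, for $h\ge0$,

$$\operatorname{Var}f\le\mathbb EQ(f),\qquad \operatorname{Ent}(e^{hf})\le h^2\,\mathbb E[Q(f)e^{hf}].$$

Let $L=\sqrt{18Sx}$ and $Y=\min\{(f-\mathbb Ef)_+,L\}$. Then $Q(Y)\le Q(f)$ and $\mathbb EY\le\sqrt{2S}\le L/3$. For $0\le h\le3x/L$,

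$$\operatorname{Ent}(e^{hY})\le h^2(S\,\mathbb Ee^{hY}+S)\le2Sh^2\,\mathbb Ee^{hY}.$$

Integrating gives $\log\mathbb Ee^{h(Y-\mathbb EY)}\le2Sh^2$. Markov's inequality at $h=3x/L$ yields $\mathbb P(Y\ge L)\le e^{x-2x}$. ∎

In particular, the lemma applies for all $1\le x\le c/\kappa$ if $Q(f)\le S$ outside an event of negligible probability and $Q(f)\le N^CS$ everywhere.

We first ignore nonnegativity of the weights. For $\theta,\gamma\in\mathbb R^{\mathcal D}$, define

$$\lambda=1_AG^{-1}\Big(\sum_jq_j\gamma_jz_j-\sum_jo_j\theta_jz_j\Big),\qquad g_j=\theta_j+z_j^\top\lambda,$$

with $\lambda=0$ off $A$. On $A$ we have $\sum_jo_jg_jz_j=\sum_jq_j\gamma_jz_j$. Subtracting this identity at $o\in A_0$ from the same identity at $o^k$ gives $\partial_k\lambda=-g_kG(o^k)^{-1}z_k$. By the Sherman–Morrison formula, on $A_0$,

$$\partial_k\lambda=-\tilde g_kG^{-1}z_k,\qquad \tilde g_k:=\frac{g_k}{1+(1-2o_k)z_k^\top G^{-1}z_k}=g_k(o^k).\tag{6}$$

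**Lemma 4.** *For every $\gamma$, the linear system*
$$\theta_j+(1-q_j)z_j^\top\mathbb E\partial_j\lambda=\gamma_j\qquad(j\in\mathcal D)\tag{7}$$
*has a unique solution $\theta$, which is linear in $\gamma$. It satisfies $\mathbb E[g_j\mid o_j=1]=\gamma_j+z_j^\top\mathbb E\lambda$. If $\|\gamma\|_*\le2$, then $\mathbb E\lambda$ is negligible, $\|\theta-\gamma\|_*\le C\kappa$, $\|\lambda\|\le N^C$, and*
$$\mathbb P\big(|g_j-\gamma_j|>C\alpha_j\sqrt{\kappa x}\big)\le2e^{-x}\qquad(1\le x\le c/\kappa).$$

*Proof.* The formula for the conditional mean follows from $\mathbb E[f\mid o_j=1]-\mathbb Ef=(1-q_j)\mathbb E\partial_jf$.

Consider any nonzero pair $(\theta,\gamma)$ satisfying (7), scaled so that $\max(\|\theta\|_*,\|\gamma\|_*)=1$. Put

$$\psi_j=z_j^\top\lambda/\alpha_j,\qquad M=1+\max_j|\psi_j|.$$

Then $\|\lambda\|,M\le N^C$ and $|g_j|\le CM$. The conditional mean formula gives

$$\mathbb E\sum_jo_jg_jz_j=\sum_jq_j\gamma_jz_j+\Sigma\,\mathbb E\lambda.$$

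The random sum on the left equals $\sum_jq_j\gamma_jz_j$ on $A$. Hence $\mathbb E\lambda$ and every $\mathbb E\psi_j$ are negligible.

On $A_0$, equation (6) gives $|\partial_k\psi_j|\le C\kappa M\le M/2$ and

$$\sum_k(o_k+q_k)(\partial_k\psi_j)^2\le\frac{CM^2}{\alpha_j^2}z_j^\top G^{-1}(G+\Sigma)G^{-1}z_j\le C\kappa M^2.\tag{8}$$

If $j$ attains the maximum defining $M(o)$, then $M(o^k)\ge M(o)-|\partial_k\psi_j|$. Therefore

$$(\log M(o)-\log M(o^k))_+\le2|\partial_k\psi_j|/M(o),$$

so $Q(\log M)\le C\kappa$ on $A_0$. Apply Lemma 3 with $x$ a small multiple of $1/\kappa$. Together with Jensen's inequality, it shows that $M\le2\mathbb EM$ outside an event of negligible probability.

Now (8) and Lemma 3, applied to $\pm\psi_j$, give

$$\mathbb P\big(|\psi_j-\mathbb E\psi_j|>C\sqrt{\kappa x}\,\mathbb EM\big)\le2e^{-x}\qquad(1\le x\le c/\kappa).\tag{9}$$

Take $x$ to be a sufficiently small multiple of $1/\kappa$ and use a union bound over $j$. This gives $\mathbb EM\le1+\mathbb EM/4+\text{negligible}$, so $\mathbb EM\le2$. Equation (7) then yields $|\theta_j-\gamma_j|/\alpha_j\le\mathbb E|\partial_j\psi_j|\le C\kappa$.

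Undoing the scaling, every solution satisfies

$$\|\theta-\gamma\|_*\le C\kappa\max(\|\theta\|_*,\|\gamma\|_*).$$

For $\gamma=0$ this forces $\theta=0$, so the square system (7) is invertible. It also gives $\|\theta\|_*\le2\|\gamma\|_*$. The remaining claims follow from the estimates above and (9). ∎

We now restore nonnegativity and remove the remaining bias. From here on, $\lambda=1_AG^{-1}(t-\sum_jo_j\theta_jz_j)$.

**Lemma 5.** *There is $\theta=\theta^q$ such that, with $b_j=s_j\theta_j$,*
$$\mathbb E[w_b\mid F]=\mu,\qquad \mathbb E\lambda=0,\qquad \|\theta-\alpha\|_*\le C\kappa,$$
$$\mathbb P\big(|g_j-\alpha_j|>C\alpha_j\sqrt{\kappa x}\big)\le2e^{-x}\qquad(1\le x\le c/\kappa).\tag{10}$$
*The event $\Omega=A_0\cap\{\|g-\alpha\|_*\le1/4\}$ fails with negligible probability. Every point of $\Omega$ and every neighbor of such a point lies in $F$ and satisfies $w_{b,j}=o_js_jg_j$.*

*Proof.* Consider the compact convex set

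$$\mathcal B=\Big\{\gamma:\|\gamma-\alpha\|_*\le\tfrac14,\ \sum_jq_j\gamma_jz_j=t\Big\}.$$

For $\gamma\in\mathcal B$, take $\theta$ from Lemma 4. Suppose $A$ holds and $g>0$. Then $w_j=o_js_jg_j$ belongs to $W(\mathcal O)$ and satisfies $w_j-b_j=s_j^2\varphi_j^\top\lambda$ on $\mathcal O$. This is the optimality condition for the projection, so $w=w_b$. By Lemma 4, this happens outside an event of negligible probability.

Define $\Psi_j(\gamma)=\mathbb E[w_{b,j}\mid F]/(q_js_j)$. The map $\Psi$ is continuous, and balance gives $\sum_jq_j\Psi_jz_j=t$. Since $0\le w_{b,j}\le1$ and $|g_j|\le N^C$, Lemma 4 shows that $\|\Psi(\gamma)-\gamma\|_*$ is negligible, uniformly on $\mathcal B$.

Thus $\gamma\mapsto\alpha+\gamma-\Psi(\gamma)$ maps $\mathcal B$ into itself. Brouwer's theorem gives $\gamma$ with $\Psi(\gamma)=\alpha$. For this $\gamma$, the mean weight is $\mu$ and $\gamma-\alpha$ is negligible.

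Replacing $\theta_j$ by $\theta_j+z_j^\top\zeta$ changes the projection objective by a constant on $W(\mathcal O)$. It therefore preserves $w_b$, preserves $g$ on $A$, and changes $\lambda$ by $-1_A\zeta$. The negligible shift $\zeta=\mathbb E\lambda/\mathbb P(A)$ makes $\mathbb E\lambda=0$.

The stated bounds follow from Lemma 4. Finally, (6) gives $\|\partial_kg\|_*\le C\kappa$ on $\Omega$, so $g$ remains positive at all neighbors. ∎

*Proof of Theorem 1(a).* For $v\in V$ we have $\mathcal E-\mathcal L_{ideal}=w_b(e-v)-\mu(e-v)$. Both $w_b$ and $\mu$ are probability vectors. ∎

By Lemma 1, identity (2) holds for all scales as soon as $\mu\in K$.

*Proof of Theorem 1(b).* Choose $s_j^2=a_j\mu_j/(m\tau_j)\ge a_j^2$. By (1), the ratio in (3) is at most $1/m$, and normalizing $s$ can only decrease it. Lemma 5 with $\Gamma=1$ gives $\mu\in K$ and $\mathbb P(F^c)\le e^{-cm}$. ∎

*Proof of Theorem 1(c).* Put $m=(2+\epsilon)\log N$. Thin the sample independently to obtain $\mathcal O'$, with indicators $o_j'$ of mean $m\tau_j$. By (1), the basis can be chosen so that

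$$\mu_j\varphi_j=\tau_ju_j,\qquad \|u_j\|=1,\qquad \sum_j\tau_ju_ju_j^\top=I.$$

Then $\|t\|\le d$. Weights $w_j=o_j'g_j\mu_j/(m\tau_j)$ are stabilized if $g\ge0$ and $m^{-1}\sum_jo_j'g_ju_j=t$.

For a unit vector $\zeta$ with $\zeta^\top t\ge0$,

$$\sum_j\tau_j(\zeta^\top u_j)_+\ge\tfrac12\sum_j\tau_j|\zeta^\top u_j|\ge\tfrac12\sum_j\tau_j(\zeta^\top u_j)^2=\tfrac12.$$

So for $\delta\in(0,1)$, the set $\{j:\zeta^\top u_j\ge2\delta\}$ has $\tau$-mass at least $1/2-2\delta d$.

Let $E_1$ be the event that every such $\zeta$ has some $j\in\mathcal O'$ with $\zeta^\top u_j\ge\delta$. For small $\delta=\delta(d,\epsilon)$, a $\delta$-net of these directions gives

$$\mathbb P(E_1^c)\le(3/\delta)^de^{-m(1/2-2\delta d)}=o(1/N).$$

On $E_1$, comparison of support functions shows that

$$t\in(d/\delta)\operatorname{conv}\big(\{0\}\cup\{u_j:j\in\mathcal O'\}\big).$$

Thus stabilized weights exist with $0\le g_j\le md/\delta$. In particular, $E_1\subset F$.

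Now fix $\gamma$ in $\mathcal B'=\{\gamma:\|\gamma-1\|_\infty\le1/2,\ \sum_j\tau_j\gamma_ju_j=t\}$. Put

$$H=\frac1m\sum_jo_j'u_ju_j^\top,\qquad \xi=t-\frac1m\sum_jo_j'\gamma_ju_j,\qquad E_2=\{H\succeq I/2,\ \|\xi\|\le1/20\}.$$

Forcing one indicator to equal one changes $H$ and $\xi$ by at most $2/m$. Bernstein's inequality therefore gives $\mathbb P(E_2^c\mid o_j'=1)\le C_de^{-c_dm}$.

Define a randomized rule in three cases:

- On $E_2$, use $g_j=\gamma_j+u_j^\top H^{-1}\xi$, which is within $1/10$ of $\gamma_j$.
- On $E_1\setminus E_2$, use the bounded solution found above.
- On the rest of $F$, use any stabilized weights.

Then

$$\big|\mathbb E[w_j1_F]/\mu_j-\gamma_j\big|\le\tfrac1{10}+O(me^{-c_dm})+N\,\mathbb P(E_1^c).$$

For large $N$, the mean $\nu\in K$ of this rule therefore satisfies $\|\nu/\mu-\gamma\|_\infty\le1/4$. By balance, $\nu/\mu-\gamma\in\frac12(\mathcal B'-1)$.

Given a linear functional $f$, choose $\gamma\in\mathcal B'$ to maximize $f(\gamma-1)$. Since $\mathcal B'-1$ is symmetric,

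$$f(\nu/\mu-1)\ge\tfrac12f(\gamma-1)\ge0.$$

No hyperplane strictly separates $\mu$ from $K$, so $\mu\in K$. ∎

*Proof of Theorem 1(d).* Put $m=(2-\epsilon)\log N$ and $\delta=\epsilon/2$. Set aside $d-2$ blocks of size $\lceil2\log N\rceil$, leaving a set $\mathcal D_0$ of at least $N/2$ pairs. Choose disjoint $J_-,J_+\subset\mathcal D_0$ of sizes $k=\lfloor N/\log N\rfloor$ and $k+\lfloor k/\log N\rfloor$. Put $J=J_-\cup J_+$ and $J_0=\mathcal D_0\setminus J$.

Let $V$ be spanned by the block indicators, $1_{\mathcal D_0}$ and $h=1_{J_+}-1_{J_-}$. Define $\bar\tau_j=(1+\delta)/|J|$ on $J$. On $J_0$ and on each block, let $\bar\tau_j$ be the reciprocal of the size of that set.

The hypothesis of Lemma 2 is immediate for $j\notin J$. If $v\in V$ has value $v_0$ on $J_0$, then for $i,j\in J$ we have $|v_j|\le|v_i|+2|v_0|$, and so

$$v_j^2\le(1+\delta)v_i^2+4(1+1/\delta)v_0^2.$$

Averaging over $i\in J$ and using $|J_0|/|J|\to\infty$ verifies the hypothesis on $J$. Hence $\tau\le\bar\tau$.

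Fix $j_0\in J_+$. Set $p_j=m\bar\tau_j$ on $J_+\setminus\{j_0\}$ and $p_j=1$ elsewhere. Then $p\ge m\tau$. Also $\mathbb P(F)=1$, because $j_0$ can carry all the mass of $J_+$.

With probability $N^{-1+\epsilon^2/4+o(1)}$, the pair $j_0$ is the only observed member of $J_+$. On that event every stabilized weight vector has

$$w_{j_0}\ge w(h)=\mu(h)=N^{-o(1)}.$$

For $e=1_{\{j_0\}}$, every stabilized estimator is nonnegative and therefore has mean greater than $1/N=\mathcal L_{ideal}$. ∎

### A.2 Proof of Theorem 2

By Lemma 1, the worst-case bias of ESDR is $\min_{\nu\in K}\frac12\|\nu-\mu\|_1$. By the minimax theorem, this equals

$$\max_{e\in[0,1]^{\mathcal D}}\Big\{\mu(e)-\max_{\nu\in K}\nu(e)\Big\}=\beta.$$

At a maximizing $e$, every stabilized estimator has conditional mean at most $\mu(e)-\beta$. This proves optimality. The lower bound on $\beta$ follows from $\nu_j\le p_j/\mathbb P(F)$ for $\nu\in K$.

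For the upper bound, let $J$ be the set of pairs counted by $\pi$. Choose the basis with $\sum_j\mu_j\varphi_j\varphi_j^\top=I$, so that $\|\varphi_j\|^2\le\Lambda$. Put

$$H=\sum_{j\notin J}\mu_j\varphi_j\varphi_j^\top\succeq\tfrac34I,\qquad \xi=\sum_{j\in J}\mu_j\varphi_j,\qquad \nu_j=1_{\{j\notin J\}}\,\mu_j(1+\varphi_j^\top H^{-1}\xi).$$

Since $\|\xi\|\le\pi\sqrt\Lambda$, we have $2/3\le\nu_j/\mu_j\le4/3$ off $J$. Moreover, $\nu$ and $\mu$ agree on $V$, and

$$\|\nu-\mu\|_1\le\pi+(\xi^\top H^{-1}\xi)^{1/2}\le3\pi\sqrt\Lambda.$$

For $v\in V$ we have $\nu(v^2)\ge\mu(v^2)/2$. Lemma 2 then bounds the Lewis weights for the target $\nu$ by $2\Lambda\nu_j\le3\Lambda/N$.

Apply Theorem 1(b) on $\mathcal D\setminus J$, with target $\nu$ and with $2N$ in place of $N$. For large $C_1$, it gives a rule with conditional mean $\nu$ on an event $F'\subset F$ of probability at least $1-N^{-10}$. Extending the rule arbitrarily to $F$ moves its mean by at most $N^{-10}$ in total variation. ∎

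### A.3 Proof of Theorem 3

Write $\|y\|_q^2=\sum_jq_jy_j^2$, and let $w^q$ be the rule of Lemma 5.

**Lemma 6.** *Fix $e$, and let $r$ be its least-squares residual from $V$ with weights $q_js_j^2$. Put $y_j=s_jr_j$, $\xi=\sum_jo_jy_jz_j$, and*
$$X=1_F\{w^q(e)-\mu(e)\},\qquad Z=\sum_j(o_j-q_j)\alpha_jy_j,\qquad R=X-Z.$$
*Then $\mathbb EX=\mathbb ER=0$. On $\Omega$,*
$$\partial_kR=(\tilde g_k-\alpha_k)y_k-\tilde g_kz_k^\top G^{-1}\xi.\tag{11}$$
*Moreover,*
$$\sum_kq_k\mathbb E(\partial_kR)^2\le C\kappa\|y\|_q^2,\qquad \sum_kq_k\mathbb E(\partial_kX)^2\le C\|y\|_q^2.$$

*Proof.* The means vanish by Lemma 5. On $\Omega$ and its neighbors, $X=\sum_jo_jg_jy_j-\mu(r)$. Thus $\partial_kX=\tilde g_ky_k+\xi^\top\partial_k\lambda$, and (6) gives (11).

The normal equations give $\mathbb E\xi=0$, so $\mathbb E\|\xi\|^2\le\kappa\|y\|_q^2$. On $\Omega$ we have $|\tilde g_k|\le C$ and $|\tilde g_k-g_k|\le C\kappa$. Integrating (10) gives $\mathbb E[1_\Omega(\tilde g_k-\alpha_k)^2]\le C\kappa$.

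Everywhere, $|X|,|Z|\le N^C\|y\|_q$, so the contribution of $\Omega^c$ is a negligible multiple of $\|y\|_q^2$. Squaring and summing (11) proves the first bound. The second follows from $\partial_kZ=\alpha_ky_k$. ∎

**Lemma 7.** $\|\theta^{\hat p}-\theta^p\|_p\le C\Delta$ *and* $\|\theta^{\hat p}-\theta^p\|_\infty\le C(\omega+\kappa)$.

*Proof.* The second bound follows from $\|\theta^q-\alpha\|_*\le C\kappa$.

For the first, take $q,q'$ on the segment with $q-q'=h(\hat p-p)$, where $h>0$ is small. Primes mark objects built from $q'$. In this proof, $O(\cdot)$ may depend on $N$ but is uniform along the segment. Since expectations are multilinear in the propensities,

$$(\mathbb E_q-\mathbb E_{q'})f=h\sum_k(\hat p_k-p_k)\mathbb E_{q'}\partial_kf+O(h^2)\|f\|_\infty.\tag{12}$$

Decompose $\theta_j-\theta_j'=y_j+z_j^\top\zeta$ with $\sum_jq_jy_jz_j=0$. Put $\xi=\sum_jo_jy_jz_j$ and $f_j=y_j/s_j$. Then

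$$\lambda-\lambda'=-1_A(\zeta+G^{-1}\xi),\qquad \mathbb E_q\|\xi\|^2\le\kappa\|y\|_q^2.\tag{13}$$

*Bounding $y$.* Balance and monotonicity of projections give $(w^q-w^{q'})(f)\ge0$ on $F$. On $\Omega\cap\Omega'$, this quantity equals $\sum_jo_jy_j^2-\xi^\top G^{-1}\xi$. The complement of that event has $q$-probability at most a negligible quantity plus $O(h)$. Also $\sum_jo_jy_j^2\le CN\|y\|_q^2$. For small $h$, it follows that

$$\tfrac12\|y\|_q^2\le\mathbb E_q[1_F(w^q-w^{q'})(f)]=(\mathbb E_{q'}-\mathbb E_q)X',$$

where $X'=1_F(w^{q'}-\mu)(f)$. The equality uses the exact unbiasedness of both rules.

By (12), Cauchy–Schwarz and Lemma 6, the right side is at most $(Ch\Delta+O(h^2))\|y\|_q$. Hence $\|y\|_q\le Ch\Delta+O(h^2)$.

*Bounding $\zeta$.* Since $\mathbb E_q\lambda=\mathbb E_{q'}\lambda'=0$, equation (13) gives

$$\mathbb P_q(A)\,\zeta=(\mathbb E_q-\mathbb E_{q'})\lambda'-\mathbb E_q[1_AG^{-1}\xi].$$

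By (6) and $\sum_kp_kz_kz_k^\top=I$, the vector $\sum_k(\hat p_k-p_k)\partial_k\lambda'$ has norm at most $C\Delta$ on $\Omega'$. Elsewhere its norm is at most $N^C\Delta$. Thus (12) and (13) give $\|\zeta\|\le Ch\Delta+O(h^2)$.

We conclude that $\|\theta-\theta'\|_p\le Ch\Delta+O(h^2)$. Sum over $1/h$ equal steps along the segment and let $h\to0$. ∎

*Proof of Theorem 3.* By Lemma 1, ESDR uses $w^{\hat p}$ almost surely. Put $\delta=\theta^{\hat p}-\theta^p$ and $y_j=s_jr_j$. Projections are nonexpansive, and both rules balance $V$. Therefore, on $F$,

$$|\mathcal E-w^p(e)|\le U:=\Big(\sum_jo_j\delta_j^2\Big)^{1/2}\Big(\sum_jo_jy_j^2\Big)^{1/2}.\tag{14}$$

Cauchy–Schwarz and Lemma 7 give $\mathbb EU\le C\Delta\rho$. Finally, $w^p(e)$ is conditionally unbiased and $\mathbb P(F)\ge1/2$. ∎

### A.4 Proof of Theorem 4

Take $q=p$ in Lemma 6. Then $\mathbb EZ^2=\sigma^2$, and Efron–Stein gives $\mathbb ER^2\le C\kappa\rho^2$. Hence

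$$|(\mathbb EX^2)^{1/2}-\sigma|\le C\sqrt\kappa\,\rho.$$

Dividing $\mathbb EX^2$ by $\mathbb P(F)$ changes its square root by a negligible multiple of $\rho$. This proves the claim for $\hat p=p$.

In general, independence and Lemma 7 give

$$\mathbb EU^2\le\|\delta\|_p^2\rho^2+\sum_jp_j\delta_j^2y_j^2\le C\{\Delta^2+(\omega+\kappa)^2\}\rho^2.$$

Apply (14) and the triangle inequality in $L^2$. ∎

### A.5 Proof of Theorem 5

Take $q=p$. We have $\mathbb P(F^c)\le e^{-x}$, so we may assume $\rho>0$.

Apply (10) and Bernstein's inequality at level $C_2\ell$, for a large constant $C_2$. This level is in the permitted range once $c_0$ and the constant $c$ of the theorem are small. Outside an event of probability at most $N^Ce^{-C_2\ell}$, the event $\Omega$ occurs and

$$\|g-\alpha\|_*^2\le C\kappa\ell,\qquad \sum_jo_jy_j^2\le C(\rho^2+B^2\ell),\qquad \|\xi\|^2\le C\kappa\ell(\rho^2+B^2\ell).$$

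On this event, (11) gives

$$Q(\pm R)\le S:=C\kappa\ell(\rho^2+B^2\ell).$$

Everywhere, $Q(\pm R)\le N^CS$. The exponents of $N$ do not depend on $C_2$, so Lemma 3 applies when $C_2$ is large. It gives $|R|\le\sqrt{18Sx}$ except with probability $2e^{-x}$.

Bernstein's inequality gives $|Z|\le\sigma\sqrt{2x}+Bx$ except with probability $2e^{-x}$. Applied to the two sums in (14), together with Lemma 7, it also gives

$$U\le C\{\Delta+(\omega+\kappa)\sqrt x\}(\rho+B\sqrt x)$$

except with probability $4e^{-x}$.

On $F$ we have $|\mathcal E-\mathcal L_{ideal}|\le|Z|+|R|+U$. Since $\kappa\ell\le1$, these bounds give (5). The total failure probability is at most $9e^{-x}=\eta$. ∎

### A.6 Generalization Bound under Inaccurate Models

**Theorem 6.** *Assume (4), and let $\mathcal H$ be a finite class of prediction models with $x=\log(9|\mathcal H|/\eta)\le c/\kappa$. Let $\varepsilon_h$ be the right side of (5) for the errors of model $h$. With probability at least $1-\eta$, the event $F$ occurs and every minimizer $h^\dagger$ of the ESDR loss satisfies*

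$$\mathcal L_{ideal}(h^\dagger)\le\mathcal E(h^\dagger)+\varepsilon_{h^\dagger}\le\min_{h\in\mathcal H}\{\mathcal L_{ideal}(h)+\varepsilon_h\}+\varepsilon_{h^\dagger}.$$

*Proof.* Apply Theorem 5 to each $h$ with failure probability $\eta/|\mathcal H|$, and use $\mathcal E(h^\dagger)\le\mathcal E(h)$. ∎

## B Further Theoretical Analysis: Bias without the Correction

Partition $N=2kd$ pairs into $d$ equal blocks, and let $V$ consist of the functions constant on blocks. In each block, give $k$ pairs $p_j=1$ and $e_j=0$. Give the other $k$ pairs $p_j=1/2$ and $e_j=1$.

Stabilize the true inverse propensities by rescaling them within each block. For $d=2$, this is an SDR estimator with $\hat e$ equal to a block indicator. Each block estimates its mean $1/2$ by

$$\frac Y{1+Y}=\frac12+\frac{Y-1}4-\frac{(Y-1)^2}{4(1+Y)},\qquad Y\sim\frac2k\,\mathrm{Binomial}(k,1/2).$$

Since $\mathbb EY=1$, $\operatorname{Var}Y=1/k$ and $Y\le2$, the overall bias has magnitude at least $1/(12k)=d/(6N)$.

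Here $\tau_j=1/(2k)$. By Theorem 1(b), ESDR has zero bias on the same instance whenever $k\ge C_0\log N$.
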